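# On constructing subgame perfect Nash equilibria from convergent perturbations of a Stackelberg game: a one-step proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caruso, Ceparano and Morgan showed how to obtain a subgame perfect Nash equilibrium (SPNE) of a two-player Stackelberg game from SPNEs of perturbed games. They assume that the perturbed leader's action sets contain the original one, that action sets and costs converge in a suitable sense, and that the equilibrium outcomes and the follower's strategies converge. The limit is then an SPNE once the follower's strategy is corrected at one point. We give a simpler, self-contained proof under the same assumptions. The corrected strategy is an ordinary pointwise limit, provided that the leader's limit action is matched with her perturbed equilibrium action. One substitution and one chain of inequalities, common to both players, then replace the three steps of the original proof. The assumptions on the games consist of eight one-sided conditions. The proof invokes each of them once, and examples show that none can be deleted.

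**Keywords:** Stackelberg game; subgame perfection; perturbed game; convergence of minimizers.

## 1 Introduction

In a two-player Stackelberg game [15], a leader takes an action and a follower replies after seeing it. A subgame perfect Nash equilibrium ([14], SPNE for short) must prescribe an optimal reply to every action of the leader, including those she does not take. When optimal replies are not unique, it is natural to solve a sequence of better behaved games and pass to the limit. However, the limit of their SPNEs may fail to be an SPNE. Two lines of research on this difficulty are relevant here.

**SPNEs from perturbed Stackelberg games.** An approximation scheme for problems with a unique optimal reply is given in [11]. For non-unique replies, SPNEs have been constructed through Tikhonov regularization [13], proximal terms [6] and entropic penalties [12]. Caruso, Ceparano and Morgan [5, Theorem 2.1] treat general perturbations of action sets and costs. Under the assumptions recalled in Section 2, they prove that it suffices to correct the follower's limit strategy at the leader's limit action. The closest related work is their study [3] of limits of SPNEs and of their outcomes. For characterizations of SPNE outcomes, see [4, 7].

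**SPNE outcomes in continuous games of perfect information.** For games with more stages, the existence of equilibria and the behavior of equilibrium paths under approximation are studied in [9, 10, 2]. An idea familiar from that literature is that behavior in the limit game should be read along suitably chosen histories of the approximating games, rather than at a fixed history.

In this paper we use that idea to simplify the proof of [5, Theorem 2.1], with no change in its hypotheses or conclusion. The proof in [5] passes to the limit three times: for the follower off the equilibrium path, for the follower on it, and for the leader. We match the leader's actions in the original and perturbed games so that every inequality to be proved becomes an equilibrium inequality of the perturbed game. One passage to the limit then suffices, and no auxiliary result is needed.

The theorem and the corrected strategy are taken from [5], with precursors in [13, 6]. Our final chain of inequalities is the classical argument for limits of minimizers (see [8]), which [5] applies to the leader. Our contribution is the reduction of the whole theorem to this one chain.

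Section 2 contains the setting, the assumptions (Section 2.1) and the proof (Section 2.2). Section 3 shows that none of the eight conditions on the games can be deleted. Section 4 compares the proofs and gives an example.

## 2 Construction of SPNEs

Let $U^L$ and $U^F$ be subsets of Euclidean spaces. In the game $\Gamma=\langle A,\mathcal K,J^L,J^F\rangle$, the leader picks $x\in A\subseteq U^L$, and then the follower picks $y\in\mathcal K(x)\subseteq U^F$. We call $(x,y)$ a *play*. Player $i\in\{L,F\}$ minimizes the cost $J^i\colon U^L\times U^F\to\mathbb R$.

A *strategy profile* is a pair $(\bar x,\varphi)$ with $\bar x\in A$ and $\varphi(x)\in\mathcal K(x)$ for all $x\in A$. It is an SPNE if

**(SG1)** $J^F(x,\varphi(x))\le J^F(x,y)$ for all $x\in A$ and $y\in\mathcal K(x)$;

**(SG2)** $J^L(\bar x,\varphi(\bar x))\le J^L(x,\varphi(x))$ for all $x\in A$.

The perturbed games $\Gamma_n=\langle A_n,\mathcal K_n,J^L_n,J^F_n\rangle$, $n\in\mathbb N$, have the same form, with the same $U^L$ and $U^F$.

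### 2.1 Preliminaries on the convergence assumptions

For sets $S_n$, let $\operatorname{Liminf}_n S_n$ be the set of limits of convergent sequences $(s_n)_n$ with $s_n\in S_n$ for all $n$. On the action sets we assume:

**(H1)** $A\subseteq A_n$ for all $n$;

**(H2)** $\operatorname{Liminf}_n A_n\subseteq A$;

**(H3)** $\operatorname{Liminf}_n\mathcal K_n(x_n)\subseteq\mathcal K(x)$ whenever $x_n\in A_n$ and $x_n\to x\in A$;

**(H4)** $\mathcal K(x)\subseteq\operatorname{Liminf}_n\mathcal K_n(x_n)$ whenever $x_n\in A_n$ and $x_n\to x\in A$.

On the costs we assume, for $i=L$ and for $i=F$:

**(H5$^i$)** $J^i(p)\le\liminf_n J^i_n(p_n)$ whenever $p_n\to p$ in $U^L\times U^F$;

**(H6$^i$)** $\limsup_n J^i_n(q_n)\le J^i(q)$ whenever $q_n\to q$ in $U^L\times U^F$, with the proviso, for $i=L$ only, that the leader's action in $q_n$ does not depend on $n$.

We write **(H)** for these eight conditions together. This is exactly hypothesis (H) of [5]:

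- (H1) appears there explicitly.
- (H2)–(H4) define the *inf-convergence* of $(A_n,\mathcal K_n)_n$ to $(A,\mathcal K)$.
- (H5$^F$)–(H6$^F$) define the *continuous convergence* of $(J^F_n)_n$ to $J^F$.
- (H5$^L$)–(H6$^L$) define the *partial continuous convergence* of $(J^L_n)_n$ to $J^L$.

### 2.2 Main result and its proof

**Theorem 2.1** ([5, Theorem 2.1]). *Assume* **(H)**, *and let $(\bar x_n,\varphi_n)$ be an SPNE of $\Gamma_n$ for each $n$. Suppose that $(\bar x_n,\varphi_n(\bar x_n))\to(\bar x,\bar y)$ and that $\varphi_n(x)\to\bar\varphi(x)$ for all $x\in A$. Define*

$$
\widehat\varphi(x):=\begin{cases}\bar y&\text{if }x=\bar x,\\ \bar\varphi(x)&\text{if }x\ne\bar x.\end{cases}\tag{1}
$$

*Then $(\bar x,\widehat\varphi)$ is an SPNE of $\Gamma$.*

*Proof.* By (H2), $\bar x\in A$. For $x\in A$, put $x_n:=\bar x_n$ if $x=\bar x$, and $x_n:=x$ otherwise. Then $x_n\in A_n$ by (H1), and definition (1) says that

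$$
(x_n,\varphi_n(x_n))\to(x,\widehat\varphi(x))\qquad\text{for every }x\in A.\tag{2}
$$

Hence $\widehat\varphi(x)\in\mathcal K(x)$ by (H3). By (H4), each $y\in\mathcal K(x)$ is the limit of some $y_n\in\mathcal K_n(x_n)$.

Take any inequality $J^i(p)\le J^i(q)$ that (SG1) or (SG2) requires of $(\bar x,\widehat\varphi)$. Replacing $\bar x,x,y,\widehat\varphi$ by $\bar x_n,x_n,y_n,\varphi_n$ turns $p,q$ into plays $p_n,q_n$ of $\Gamma_n$. These converge to $p,q$ by (2) and the choice of $y_n$. The same condition for the SPNE $(\bar x_n,\varphi_n)$ reads $J^i_n(p_n)\le J^i_n(q_n)$. So, by (H5$^i$) and (H6$^i$),

$$
J^i(p)\le\liminf_n J^i_n(p_n)\le\limsup_n J^i_n(q_n)\le J^i(q).
$$

The proviso in (H6$^L$) is met, because (SG2) needs checking only for $x\ne\bar x$, where $x_n=x$. □

## 3 A class of perturbed games testing the assumptions

The proof invokes each of the eight conditions once. The next result, which is not needed for Theorem 2.1, shows that none of these invocations can be omitted. In its examples the follower's strategies are constant. We regard them as defined on all of $U^L$, so that (1) is meaningful even when (H1) or (H2) fails.

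**Proposition 3.1.** *If any one of the eight conditions in* **(H)** *is deleted, Theorem 2.1 becomes false. This happens already for $U^L=U^F=\{0,1\}$, with $\Gamma_n$ independent of $n$.*

*Proof.* Let $G_0$ be the game with

$$
A=\{0,1\},\qquad \mathcal K\equiv\{0,1\},\qquad J^L(x,y)=x,\qquad J^F(x,y)=y.
$$

Its unique SPNE is $(0,\varphi\equiv0)$. Obtain $G_1,\dots,G_4$ by changing one datum of $G_0$ as follows.

| $k$ | Change | Unique SPNE of $G_k$ | Fails for $\Gamma=G_0$, $\Gamma_n=G_k$ | Fails for $\Gamma=G_k$, $\Gamma_n=G_0$ |
|---|---|---|---|---|
| 1 | $A=\{1\}$ | $(1,\varphi\equiv0)$ | (H1) | (H2) |
| 2 | $\mathcal K\equiv\{1\}$ | $(0,\varphi\equiv1)$ | (H4) | (H3) |
| 3 | $J^F=2-y$ | $(0,\varphi\equiv1)$ | (H6$^F$) | (H5$^F$) |
| 4 | $J^L=2-x$ | $(1,\varphi\equiv0)$ | (H6$^L$) | (H5$^L$) |

Convergent sequences in $\{0,1\}$ are eventually constant. For these games, (H1)–(H6$^i$) therefore reduce, in order, to

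$$
A\subseteq A_n,\quad A_n\subseteq A,\quad \mathcal K_n\subseteq\mathcal K,\quad \mathcal K\subseteq\mathcal K_n,\quad J^i\le J^i_n,\quad J^i_n\le J^i.
$$

Each change either shrinks one set or raises one cost, since $2-t\ge t$ on $\{0,1\}$, strictly at $t=0$. Thus in each of the eight cases only the listed condition fails.

The equilibria of $\Gamma_n$ do not depend on $n$, so the limits in Theorem 2.1 exist. The pair $(\bar x,\widehat\varphi)$ consists of the equilibrium action and the constant reply of $\Gamma_n$. By the table, it differs from the unique SPNE of $\Gamma$. □

## 4 Concluding discussion and illustrative example

The proof in [5] is already elementary, so the gain lies in the structure and length of the argument.

- In [5], the two branches of (1) are handled separately. Each has its own feasibility check, its own approximation of the follower's deviations and its own passage to the limit. Relation (2) describes both branches by one limit, so this work is done once.
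- In [5], the leader requires a third passage to the limit. A separate argument for her would also remain if one first proved a lemma of Berge type [1], stating that limits of best replies are best replies. Our substitution sends $\bar x$ to $\bar x_n$, so it preserves the form of (SG2) as well as that of (SG1). The same chain therefore covers both players.

This step-by-step comparison concerns [5], the only proof of the theorem under these hypotheses that we know. The related papers [3, 4, 7] are cited for their announced results, and we have not examined their proofs.

Relation (2) also explains the correction. At $\bar x$, the uncorrected limit records the replies $\varphi_n(\bar x)$ to an action that the leader may never choose in $\Gamma_n$. The corrected limit records the replies to the actions $\bar x_n$ that she does choose. The following example, based on Tikhonov regularization as in [13], shows the difference.

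**Example 4.1.** Let $U^L$, $U^F$ and all action sets equal $[0,1]$, and let

$$
J^L_n(x,y)=J^L(x,y)=x-y,\qquad J^F(x,y)=-xy,\qquad J^F_n(x,y)=-xy+\frac{y^2}{2n}.
$$

The costs are continuous and converge uniformly, so **(H)** holds. In $\Gamma_n$ the follower's unique best reply is $\varphi_n(x)=\min\{nx,1\}$, and $\bar x_n=1/n$ minimizes $x-\varphi_n(x)$. Thus $(\bar x,\bar y)=(0,1)$.

The uncorrected limit has $\bar\varphi(0)=0$ and $\bar\varphi(x)=1$ for $x>0$. The profile $(0,\bar\varphi)$ is not an SPNE, since the leader pays $0$ at $x=0$ and $-1/2$ at $x=1/2$.

Our substitution represents $x=0$ by $x_n=1/n$ and leaves every $x>0$ unchanged. Then $\varphi_n(x_n)\to1$ for all $x\in[0,1]$, which gives the SPNE $(0,\widehat\varphi\equiv1)$ directly.
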